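\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}
\newcommand{\LL}{\mathcal L}

\title{Newton Methods for Electronic Structure Calculations\\ without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a Newton method for the zero-temperature reduced Hartree--Fock model with Coulomb interaction. Its convergence requires no spectral gap, no nondegeneracy of the minimizer and no good initial guess. For $N$ electrons in a periodic cell, it reaches a certified energy error $\epsilon$ after $O(\sqrt N\log(N/\epsilon))$ inexact Newton steps with unit step size. This bound does not depend on the number $N_g$ of plane waves, and only $O(N)$ orbitals are occupied at any step. A variant needs $N^{O(1)}N_g\log^4(N_g/\epsilon)$ arithmetic operations in total. For Kohn--Sham models with a concave local exchange-correlation energy and bounded exchange-correlation potential, we obtain approximate aufbau solutions at an algebraic rate, again uniformly in the gap and the basis.
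\end{abstract}

\section{Introduction}
Kohn--Sham density functional theory describes $N$ electrons by a nonlinear eigenvalue problem, which is discretized with $N_g\gg N$ basis functions. One would like a solver that needs no good initial guess and gains digits at a steady rate. It should not slow down when the basis is refined or when the gap between occupied and unoccupied states closes. The last requirement is delicate. In a metal at zero temperature the Fermi level may be degenerate, the occupations may be fractional, and the density is a discontinuous function of the potential.

The self-consistent field iteration is known to converge when the gap is large compared with the nonlinearity \cite{LWWUY}, and its local rate is governed by the gap \cite{CKL}. Newton methods have been developed for the density \cite{AK}, for fractional occupations \cite{CKST}, and for the orbitals \cite{APS,DZZ,ZBJ}.

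Our starting point is the work of Dai, Zhang and Zhou \cite{DZZ}, who prove local quadratic convergence of an inexact Newton method on the Grassmann manifold. Their theory applies near a minimizer with coercive Hessian. It asks for a relative residual of the order of the inverse condition number, which tends to zero with the mesh size and with the coercivity constant. They identify backtracking as a major expense, and they close by calling for a faster solver for the ill-conditioned Newton equation.

Global results are usually sought for the reduced Hartree--Fock model, which omits exchange-correlation and is convex in the density matrix. The optimal damping algorithm \cite{Can} is a conditional gradient method, whose general bound is $O(1/\epsilon)$ steps. Levitt \cite{Lev} proves size-independent convergence for small defects at positive temperature. Cai and Lindsey \cite{CL} treat the complete basis set limit with $\tilde O(T^{-1/2}\epsilon^{-2})$ stochastic iterations at temperature $T$. Linear rates for spectral bundle methods \cite{DG} rest on strict complementarity and have instance-dependent constants.

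Interior point methods \cite{NN} need no such hypothesis, but they take $O(\sqrt{N_g}\log(N_g/\epsilon))$ steps on dense matrices of order $N_g$. A better barrier cannot improve this bound. The set of density matrices has a simplex of dimension $N_g-N-1$ as a section, so every self-concordant barrier for it has parameter at least $N_g-N-1$ \cite[Proposition 2.3.6]{NN}.

In this paper, we show that the number of Newton steps is governed by the number of electrons. Our results hold for metals and insulators alike, with point nuclei or pseudopotentials.
\begin{itemize}
\item Starting from the free electron gas, $O(\sqrt N\log(N/\epsilon))$ Newton steps give the zero-temperature reduced Hartree--Fock ground state to energy error $\epsilon$, uniformly in $N_g$. No line search is used, and a relative residual $1/2$ in the Newton equation suffices (Theorem \ref{thm-main}).
\item An explicit preconditioner reduces the condition number of the Newton equation to $O(N^{2/3})$, whatever the basis, the gap and the accuracy (Lemma \ref{lem-prec}).
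\item The total cost can be made nearly linear in $N_g$ and polylogarithmic in $1/\epsilon$ (Theorem \ref{thm-cost}).
\end{itemize}
To our knowledge, these are the first bounds for this model that are logarithmic in the accuracy and free of both the gap and the mesh. With exchange-correlation we prove only an algebraic rate, towards a self-consistent solution (Corollary \ref{cor-xc}).

We use the path-following scheme of Nesterov and Nemirovskii \cite{NN} with two further ingredients. The first is a smearing function that acts as a logarithmic barrier near the Fermi level and vanishes one energy unit above it. It is not self-concordant by itself. It becomes so when the electrostatic energy is added, because the Sobolev embedding into $L^6$ compensates for the truncation. The second is a screening estimate, in the spirit of the maximum principles of Thomas--Fermi theory \cite{CLL}. It shows that only $O(N)$ levels lie in the support of the smearing.

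Section \ref{sec-pre} introduces the model and the smearing. Section \ref{sec-newton} presents the method and proves its convergence and rate. Section \ref{sec-impl} deals with the Newton equation, the total cost and exchange-correlation, and Section \ref{sec-end} concludes. The third derivative estimate is proved in Appendix \ref{app}.

\section{Preliminaries}\label{sec-pre}
\subsection{Discretized reduced Hartree--Fock model}
Let $\Omega=(\mathbb R/\ell\mathbb Z)^3$ with $\ell\ge1$. Let $\mathcal V$ be spanned by the plane waves $e_k=|\Omega|^{-1/2}e^{ik\cdot x}$ with $k\in\frac{2\pi}{\ell}\mathbb Z^3$ and $|k|\le K$, and put $N_g=\dim\mathcal V$. A real function $v$ acts on $\mathcal V$ by multiplication followed by orthogonal projection. We write $\bar v$ for its mean and $\|\nabla v\|$ for the $L^2$ norm of its gradient.

Let $N\ge1$ be an integer. A density matrix is a Hermitian operator $\gamma=\sum_if_i|u_i\rangle\langle u_i|$ on $\mathcal V$ with $0\le\gamma\le1$ and $\tr\gamma=N$. Its density is $\rho_\gamma=\sum_if_i|u_i|^2$. The ground state energy $E^*$ is the minimum over density matrices of
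\begin{equation}\label{energy}
E(\gamma)=\tr\big((-\tfrac12\Delta+V)\gamma\big)+\frac1{8\pi}\|\nabla\phi_\gamma\|^2,
\qquad -\Delta\phi_\gamma=4\pi(\rho_\gamma-m).
\end{equation}
Here $m$ is the smeared ionic charge, and the Hermitian operator $V$ is the remaining short-range part of the ionic potential. We put $\LL=1-\Delta$ and make one assumption, which concerns only the data.

\begin{assume}\label{ass}
For some $A\ge1$,
\[
0\le m\le A,\qquad \int_\Omega m=N,\qquad |\Omega|\le AN,\qquad \pm V\le A\LL^{1/2}.
\]
\end{assume}

\begin{remark}
Bounded local and nonlocal operators $V$ are allowed. So are point nuclei with bounded charges and a positive minimal distance. In that case $V$ is a sum of truncated Coulomb singularities, Hardy's inequality gives $V^2\le A^2\LL$, and the square root is operator monotone. No crystalline order is required, and a fixed fraction of the cell may be vacuum.
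\end{remark}

Assumption \ref{ass} is in force throughout, and $C,c$ denote positive constants that depend only on $A$. We write $\|\cdot\|_p$ for the Schatten norms and put $[X]_p=\|\LL^{-1/2}X\LL^{-1/2}\|_p$. Then
\begin{equation}\label{sob}
\begin{gathered}
\|v-\bar v\|_{L^6}\le C\|\nabla v\|,\qquad [v]_p\le C\|v\|_{L^p}\quad(p=2,6),\\
[V]_\infty\le A,\qquad [V]_6\le CN^{1/6}.
\end{gathered}
\end{equation}
The first bound is the scale-invariant Sobolev inequality. The second follows from the Kato--Seiler--Simon inequality \cite[Theorem 4.1]{Sim}, whose periodic form is
\[
\|a(x)b(-i\nabla)\|_r\le\|a\|_{L^r}\Big(|\Omega|^{-1}\sum_k|b(k)|^r\Big)^{1/r},\qquad r\ge2,
\]
with $a=|v|^{1/2}$ and $r=2p$. The last follows from $[V]_6\le A\|\LL^{-1/4}\|_{12}^2$.

For real $W\in H^1(\Omega)$, let $H=-\frac12\Delta+V+W$. Expanding the square shows that every density matrix satisfies
\[
E(\gamma)=\tr(H\gamma)-\int_\Omega mW-\frac1{8\pi}\|\nabla W\|^2+\frac1{8\pi}\|\nabla(W-\phi_\gamma)\|^2 .
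\]
Moreover $\tr(H\gamma)\ge-\tr H_-$, where $\lambda_-=\max(-\lambda,0)$. Comparing $\gamma$ with a minimizer, we obtain the computable error bound
\begin{equation}\label{cert}
E(\gamma)-E^*\le\mathcal E(W,\gamma):=\tr(H\gamma)+\tr H_-+\frac1{8\pi}\|\nabla(W-\phi_\gamma)\|^2 .
\end{equation}

\subsection{Smearing related}
For $s>0$, define
\[
g(s)=\frac{(1-s)_+^9}{s},\qquad \beta(s)=\int_s^\infty g .
\]
The function $\beta$ is convex, behaves like $-\log s$ at $0$, and vanishes for $s\ge1$. For $0<T\le1$ and $\lambda\in\mathbb R$, put
\begin{equation}\label{psi}
\psi_T(\lambda)=\min_{z}\Big\{\frac zT-1-\log\frac zT+\beta(\lambda+z-T)\Big\},\qquad f_T=-T\psi_T' .
\end{equation}
The minimum is taken over $z>0$ with $s:=\lambda+z-T>0$. It is attained at a unique point, where
\begin{equation}\label{foc}
\frac1z+g(s)=\frac1T,\qquad f_T(\lambda)=Tg(s)=1-\frac Tz .
\end{equation}
Thus $\psi_T$ is convex in $\lambda$ and of class $C^8$ in $(T,\lambda)$. We use $f_T$ as the occupation function, with the Fermi level at $0$.

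\begin{lemma}\label{lem-f}
The following statements hold.
\begin{enumerate}
\item[(i)] $f_T=0$ on $[1,\infty)$, $f_T$ decreases strictly from $1$ to $0$ on $(-\infty,1]$, and $f_T\ge\frac12$ on $(-\infty,-1]$.
\item[(ii)] $0\le\lambda f_T(\lambda)+\lambda_-\le T$.
\item[(iii)] $\psi_T''\le T^{-2}$ and $|\psi_T'''|\le CT^{-3}$. For $\lambda<1$, $\psi_T''\ge f_T/(2(2-\lambda)^2)$.
\item[(iv)] $|\partial_Tf_T|^2\le\psi_T''$ and $|T\partial_T\psi_T''|\le4\psi_T''$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda\ge1$ we have $z=T$ and $\psi_T=0$. Let $\lambda<1$, so that $0<s<1$ and $T<z<2-\lambda$. Put $a=-g'(s)=g(s)\big(\frac9{1-s}+\frac1s\big)$. Then $a\ge\max(g,g^2)$ and $0<gg''\le2a^2$. Differentiating \eqref{foc} gives
\begin{gather*}
\partial_\lambda s=\frac1{1+az^2},\qquad \psi_T''=\frac1{a^{-1}+z^2},\\
T\partial_Ts=\frac{zf_T+z^2g}{1+az^2},\qquad \partial_Tf_T=\frac{g-azf_T}{1+az^2}.
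\end{gather*}
Statement (i) follows from $\psi_T''>0$ and $z>T-\lambda$. For (ii), we have $\lambda f_T\le Tsg(s)\le T$ if $\lambda\ge0$, and $|\lambda|(1-f_T)\le z(1-f_T)=T$ if $\lambda<0$.

The bounds on $\psi_T''$ in (iii) follow from $T<z<2-\lambda$ and $a\ge f_T$. Further,
\[
\psi_T'''=-g''(\partial_\lambda s)^3+2z(1-\partial_\lambda s)(\psi_T'')^2 .
\]
Here $g''\le Cs^{-3}$, and $Tg(s)<1$ forces $s\ge cT$. This proves (iii).

Finally, $(g-azf_T)^2\le g^2+a^2z^2\le a(1+az^2)$, which is the first part of (iv). Since $zf_T\le z^2g$, we have $0\le T\partial_Ts\le\min(2g/a,z)$. Hence $|T\partial_T\log a|\le4$ and $|T\partial_T\log z^2|\le4$, which gives the second part.
\end{proof}

Let $\Psi_T(H)=\tr\psi_T(H)$. Let $\lambda_i$ be the eigenvalues of $H$, and $X_{ij}$ the entries of a Hermitian operator $X$ in an eigenbasis. The Daleckii--Krein formula \cite{Bha} reads
\begin{equation}\label{q}
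q_H(X):=\Psi_T''(H)[X,X]=\sum_{i,j}\omega_{ij}|X_{ij}|^2,\qquad
\omega_{ij}=\int_0^1\psi_T''(t\lambda_i+(1-t)\lambda_j)\,dt .
\end{equation}
We also use the norm $|X|_H=q_H(X)^{1/2}+[X]_6$. In the next two statements the constants may depend on a number $\Lambda\ge1$, which Lemma \ref{lem-screen} will fix in terms of $A$.

\begin{proposition}\label{prop}
Let $H\ge\frac18\LL-\Lambda$, and let $\rho$ be the density of $f_T(H)$. Then $H$ has at most $CN$ eigenvalues below $2$, and
\begin{gather}
q_H(X)\le CNT^{-2}[X]_\infty^2,\qquad \Big|\int_\Omega\rho v\Big|\le CN^{5/6}\|v\|_{L^6},\label{upper}\\
|\Psi_T'''(H)[X_1,X_2,X_3]|\le C\,|X_1|_H|X_2|_H|X_3|_H .\label{third}
\end{gather}
\end{proposition}

\begin{proof}
By the min-max principle, the number of eigenvalues below $2$ is at most $\#\{k:1+|k|^2<8(\Lambda+2)\}\le C|\Omega|\le CN$.

Put $\hat X=(H+\Lambda)^{-1/2}X(H+\Lambda)^{-1/2}$, so that $\|\hat X\|_p\le8[X]_p$. The weight $\omega_{ij}$ vanishes unless $\min(\lambda_i,\lambda_j)<1$. In that case
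\[
\omega_{ij}\le\min\Big(\frac1{T^2},\frac1{T|\lambda_i-\lambda_j|}\Big)\le\frac{CT^{-2}}{(\lambda_i+\Lambda)(\lambda_j+\Lambda)} .
\]
Hence $q_H(X)\le CT^{-2}\|1_{(-\infty,1)}(H)\hat X\|_2^2$, which gives the first bound in \eqref{upper}. The second is H\"older's inequality for $\tr(f_T(H)(H+\Lambda)\hat v)$, since $f_T(H)(H+\Lambda)$ has norm at most $\Lambda+1$ and rank at most $CN$. Estimate \eqref{third} is proved in Appendix \ref{app}.
\end{proof}

\begin{lemma}\label{lem-fermi}
Let $H\ge\frac14\LL-\Lambda$, $\tr f_T(H)=N$ and $\eta=[X]_\infty\le\frac14$. Then the unique $\mu$ with $\tr f_T(H+X-\mu)=N$ satisfies $|\mu|\le C\eta$.
\end{lemma}

\begin{proof}
We have $\pm X\le4\eta(H+\Lambda)$. With $\mu_0=4\eta(\Lambda+1)$, this gives
\[
H+X-\mu_0\le H+4\eta(H-1),\qquad H+X+\mu_0\ge H-4\eta(H-1).
\]
By Lemma \ref{lem-f}(i), $f_T(\lambda+4\eta(\lambda-1))\ge f_T(\lambda)\ge f_T(\lambda-4\eta(\lambda-1))$ for all $\lambda$. The min-max principle yields $\tr f_T(H+X-\mu_0)\ge N\ge\tr f_T(H+X+\mu_0)$. The trace increases strictly with $\mu$ where it is positive, so $|\mu|\le\mu_0$.
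\end{proof}

\section{The Newton method}\label{sec-newton}
The unknown is the electrostatic potential $W\in H^1(\Omega)$, whose mean plays the role of the negative chemical potential. We first switch on the interactions and then remove the smearing. For $\tau\in\mathbb R$, put
\[
\kappa=\min(e^\tau,1),\qquad T=\min(e^{-\tau},1),\qquad H=H_\tau(W)=-\tfrac12\Delta+\kappa V+W,
\]
and define the convex functional
\[
F_\tau(W)=\frac1T\Big(\frac{\|\nabla W\|^2}{8\pi\kappa}+\int_\Omega mW\Big)+\Psi_T(H).
\]
If $\rho$ is the density of $f_T(H)$, then
\begin{align}
T\,F_\tau'(W)[v]&=\frac1{4\pi\kappa}\int_\Omega\nabla W\cdot\nabla v+\int_\Omega(m-\rho)v,\label{grad}\\
\|v\|_{\tau,W}^2&:=F_\tau''(W)[v,v]=\frac{\|\nabla v\|^2}{4\pi\kappa T}+q_H(v).\label{hess}
\end{align}
The exact Newton direction $D^{\rm ex}$ solves $F_\tau''(W)D^{\rm ex}=-F_\tau'(W)$. This is the usual dielectric equation for the smearing $f_T$. We accept any $D$ with
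\begin{equation}\label{inexact}
\|D-D^{\rm ex}\|_{\tau,W}\le\tfrac12\|D^{\rm ex}\|_{\tau,W},
\end{equation}
that is, with relative residual at most $1/2$ in the dual norm. The Fourier modes of $W$ with $|k|>2K$ do not enter $H$. They decouple from the other modes and are known explicitly.

\begin{algo}[Newton method]\label{alg}
Give $\epsilon\in(0,\frac12]$ and $\delta\in(0,1)$.
\begin{enumerate}
\item Put $\tau_0=\log(\delta/N^2)$, $\tau_{\max}=\log(N/(\delta\epsilon))$ and $n=0$. Let $W_0$ be the constant with $\sum_{|k|\le K}f_1(\frac12|k|^2+W_0)=N$.
\item Put $\tau_{n+1}=\min(\tau_n+\delta/\sqrt N,\tau_{\max})$. Find $D_n$ satisfying \eqref{inexact} at $(\tau_{n+1},W_n)$, put $W_{n+1}=W_n+D_n$, and increase $n$ by one.
\item If $\tau_n=\tau_{\max}$, choose $\mu$ so that $\gamma=f_T(H_{\tau_n}(W_n)-\mu)$ has trace $N$, and return $\gamma$ if $\mathcal E(W_n-\mu,\gamma)\le\epsilon$. In all other cases go to step 2.
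\end{enumerate}
\end{algo}

\subsection{Convergence}
We begin with the screening estimate. The idea is that a deep minimum of the potential would attract more electrons than the Poisson equation allows at a minimum.

\begin{lemma}\label{lem-screen}
There are $K_0$ and $\Lambda\ge1$, depending only on $A$, with the following property. For $K\ge K_0$ and every $\tau$, the functional $F_\tau$ has a minimizer, and every minimizer $W$ satisfies
\begin{equation}\label{screen}
\tr f_T(H)=N,\qquad H\ge\tfrac14\LL-\Lambda,\qquad \|\nabla W\|^2\le C\kappa N .
\end{equation}
\end{lemma}

\begin{proof}
The number of wave vectors with $|k|\le R$ is at least $cR^3|\Omega|$, so we may assume $N_g>2N$. We have $\psi_T\ge0$, and $T\psi_T(\lambda)+\lambda/2$ is bounded below by convexity. Therefore
\[
T\Psi_T(H)+N\bar W\ge\max\big(N\bar W,(N-N_g/2)\bar W\big)-C',
\]
with $C'$ independent of $W$. Thus $F_\tau$ is coercive on $H^1$ and has a minimizer $W$. Put $\gamma=f_T(H)$. By \eqref{grad},
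\begin{equation}\label{poisson}
-\Delta W=4\pi\kappa(\rho-m).
\end{equation}
In particular $\tr\gamma=N$ and $W$ is continuous. By Assumption \ref{ass},
\begin{equation}\label{h-low}
-\tfrac12\Delta+\kappa V\ge\tfrac14\LL-C_1,\qquad C_1=A^2+\tfrac12 .
\end{equation}

We claim that $W_{\min}=\min W\ge-C$. We may assume $W_{\min}=W(0)<0$. Regard $U=W-W_{\min}\ge0$ as a periodic function on $\mathbb R^3$. By \eqref{poisson}, $U-\frac{2\pi}3\kappa A|x|^2$ is superharmonic. Hence the mean of $U$ on the sphere $|x|=r$ is at most $\frac{2\pi}3\kappa Ar^2$. The weight $w=(1+|x|^2)^{-3}$ satisfies $|\Delta w|\le Cw$, so
\[
\int_{\mathbb R^3}Uw\le C\kappa,\qquad
\int_{\mathbb R^3}\rho w=\int_{\mathbb R^3}mw-\frac1{4\pi\kappa}\int_{\mathbb R^3}U\Delta w\le C .
\]
Fix a nonzero Schwartz function $\chi_0\ge0$ with Fourier support in the unit ball, and let $\chi$ be its periodization. Then $\|\chi\|_{L^2(\Omega)}\ge\|\chi_0\|_{L^2(\mathbb R^3)}$, and $\chi^2$ is at most $C$ times the periodization of $w$. Therefore
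\begin{equation}\label{local}
\int_\Omega U\chi^2\le C,\qquad\int_\Omega\rho\chi^2\le C .
\end{equation}

For $R+1\le K$, let $\Pi$ be the operator $\sum_{|k|\le R}|\chi e_k\rangle\langle\chi e_k|$ divided by its trace. That trace is at least $cR^3$. The operator $\Pi$ involves only frequencies up to $R+1$, and its density is $\chi^2/\|\chi\|_{L^2}^2$. By \eqref{local},
\[
\tr(\gamma\Pi)\le CR^{-3}\tr(\chi\gamma\chi)\le CR^{-3}.
\]
Fix $R$ so that this is at most $\frac14$, and take $K_0\ge R+1$. Lemma \ref{lem-f}(i) then gives $\tr(1_{(-\infty,-1]}(H)\Pi)\le\frac12$. Since $H\ge W_{\min}-C_1$, we obtain
\[
\tfrac12(W_{\min}-C_1)-1\le\tr(H\Pi)\le W_{\min}+\tfrac12(R+1)^2+A(R+2)+C,
\]
where the upper bound uses \eqref{local}. This proves the claim, and with \eqref{h-low} it gives the lower bound on $H$.

Finally, $H<1$ on the range of $\gamma$, so \eqref{h-low} gives
\begin{equation}\label{rhoW}
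\int_\Omega\rho W\le(1+C_1)\tr\gamma .
\end{equation}
Testing \eqref{poisson} with $W$ yields $\|\nabla W\|^2/(4\pi\kappa)\le(1+C_1-W_{\min})N\le CN$.
\end{proof}

From now on $K\ge K_0$. We call $(\tau,W)$ \emph{admissible} if $H\ge\frac18\LL-\Lambda$ and $\tr f_T(H)\ge N/2$. At such points $F_\tau$ is self-concordant with a uniform constant.

\begin{lemma}\label{lem-sc}
At an admissible point,
\begin{gather}
\|v\|_{L^6}+|v|_H\le C\|v\|_{\tau,W},\label{control}\\
|F_\tau'''(W)[u,v,v]|\le C\|u\|_{\tau,W}\|v\|_{\tau,W}^2,\label{sc}\\
\Big|\frac d{dt}\tr f_T(H+tv)\big|_{t=0}\Big|\le C\sqrt N\,\|v\|_{\tau,W}.\label{count}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma \ref{lem-f}(iii), the Cauchy--Schwarz inequality and $\tr f_T(H)\le CN$,
\[
q_H(v)\ge c\sum_if_T(\lambda_i)v_{ii}^2\ge\frac cN\Big(\int_\Omega\rho v\Big)^2 .
\]
Applying \eqref{upper} and \eqref{sob} to $v-\bar v$, we find
\[
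\tfrac N2|\bar v|\le\Big|\int_\Omega\rho v\Big|+\Big|\int_\Omega\rho(v-\bar v)\Big|\le C\sqrt{Nq_H(v)}+CN^{5/6}\|\nabla v\| .
\]
As $\kappa T\le1$, it follows that $|\Omega|^{1/6}|\bar v|\le C\|v\|_{\tau,W}$. Now \eqref{sob} gives \eqref{control}, and \eqref{third} gives \eqref{sc}. The derivative in \eqref{count} is $-T\sum_i\psi_T''(\lambda_i)v_{ii}$. This sum has at most $CN$ nonzero terms and $T^2\psi_T''\le1$, so the derivative is bounded by $(CNq_H(v))^{1/2}$.
\end{proof}

By \eqref{control}, the Hessian at a minimizer is coercive on $H^1$. Thus the minimizer $W_\tau^*$ is unique. By the implicit function theorem, it is continuous in $\tau$ and continuously differentiable for $\tau\ne0$. We abbreviate $\|\cdot\|_\tau=\|\cdot\|_{\tau,W_\tau^*}$.

\begin{lemma}\label{lem-newton}
There is $r_0>0$, depending only on $A$, with the following property. If $r=\|W-W_\tau^*\|_\tau\le r_0$, then $(\tau,W)$ is admissible and
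\begin{equation}\label{stable}
e^{-Cr}F_\tau''(W_\tau^*)\le F_\tau''(W)\le e^{Cr}F_\tau''(W_\tau^*).
\end{equation}
Moreover $\|W+D^{\rm ex}-W_\tau^*\|_\tau\le Cr^2$, and $\|W+D-W_\tau^*\|_\tau\le\frac34r$ for every $D$ satisfying \eqref{inexact}.
\end{lemma}

\begin{proof}
Put $u=W-W_\tau^*$ and $W(t)=W_\tau^*+tu$ for $0\le t\le1$. By \eqref{control}, $[u]_\infty\le Cr\le\frac18$. With \eqref{screen}, this gives the first admissibility condition for all $t$.

As long as the second condition holds, $\nu(t)=\|u\|_{\tau,W(t)}$ satisfies $|\nu'|\le C\nu^2$ by \eqref{sc}. Hence $\nu\le2r$ if $r_0$ is small. By \eqref{count}, the trace then differs from $N$ by at most $C\sqrt Nr\le N/4$. By continuity the whole segment is admissible, and integrating \eqref{sc} gives \eqref{stable}.

With $\mathcal A_t=F_\tau''(W(t))$, we have
\[
u+D^{\rm ex}=\mathcal A_1^{-1}\int_0^1(\mathcal A_1-\mathcal A_t)u\,dt,
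\]
whose norm is at most $Cr^2$ by \eqref{stable}. Then \eqref{inexact} gives $\|u+D\|_\tau\le Cr^2+\frac12e^{Cr}(r+Cr^2)\le\frac34r$.
\end{proof}

\subsection{Convergence rate}
It remains to bound the speed of the path $\tau\mapsto W_\tau^*$ and to locate its beginning.

\begin{lemma}\label{lem-path}
If $|\tau'-\tau|\le\delta/\sqrt N$, then every $W$ satisfies
\[
\|W-W_{\tau'}^*\|_{\tau'}\le e^{C\delta}\big(\|W-W_\tau^*\|_\tau+C\delta\big).
\]
\end{lemma}

\begin{proof}
Write $\dot W=dW_\tau^*/d\tau$. The assertion follows by integration from
\begin{equation}\label{speed}
\|\dot W\|_\tau\le C\sqrt N,\qquad\Big|\frac d{d\tau}\|v\|_\tau^2\Big|\le C\sqrt N\,\|v\|_\tau^2\qquad(\tau\ne0).
\end{equation}
To prove the first bound, we differentiate the identity $TF_\tau'(W_\tau^*)=0$. For $\tau>0$, Lemma \ref{lem-f}(iv) gives
\[
|F_\tau''[\dot W,v]|=\Big|\sum_i\partial_Tf_T(\lambda_i)v_{ii}\Big|\le\sum_{\lambda_i<1}\psi_T''(\lambda_i)^{1/2}|v_{ii}|\le C\sqrt N\,\|v\|_\tau .
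\]
For $\tau<0$ we have $T=1$ and
\[
F_\tau''[\dot W,v]=\frac1{4\pi\kappa}\int_\Omega\nabla W_\tau^*\cdot\nabla v-\Psi_1''(H)[\kappa V,v].
\]
Both terms are bounded by $C\sqrt N\|v\|_\tau$. For the first this follows from \eqref{screen}, and for the second from $q_H(V)\le CN$, which is a case of \eqref{upper}.

We turn to the derivative of \eqref{hess} along the path. The motion of $W_\tau^*$ contributes at most $C\sqrt N\|v\|_\tau^2$, by \eqref{sc}. The factor $1/(\kappa T)$ contributes at most $\|v\|_\tau^2$. For $\tau>0$, the dependence of the weights \eqref{q} on $T$ contributes at most $4q_H(v)$, by Lemma \ref{lem-f}(iv). For $\tau<0$, the remaining term is $\Psi_1'''(H)[\kappa V,v,v]$. Since $|V|_H\le C\sqrt N$, it is at most $C\sqrt N\|v\|_\tau^2$ by \eqref{third} and \eqref{control}.
\end{proof}

\begin{lemma}\label{lem-init}
For small $\delta$, $\|W_0-W_{\tau_0}^*\|_{\tau_0}\le C\sqrt\delta$.
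\end{lemma}

\begin{proof}
Here $T=1$ and $\kappa=\delta/N^2$. Write $W_{\tau_0}^*=\bar W+\tilde W$, where $\tilde W$ has mean zero. By \eqref{poisson}, \eqref{upper} and \eqref{sob},
\[
\|\nabla\tilde W\|^2=4\pi\kappa\int_\Omega(\rho-m)\tilde W\le C\kappa N^{5/6}\|\nabla\tilde W\| .
\]
Hence $X=-\kappa V-\tilde W$ satisfies $[X]_\infty\le C\kappa N^{5/6}$. Since $H+X=-\frac12\Delta+\bar W$, Lemma \ref{lem-fermi} gives $|\bar W-W_0|\le C\kappa N^{5/6}$. By \eqref{hess} and \eqref{upper}, the squared error is at most $C\kappa N^{5/3}+C\kappa^2N^{8/3}\le C\delta$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Let Assumption \ref{ass} hold. There are $K_0,\delta,C>0$, depending only on $A$, such that for every $K\ge K_0$ and $\epsilon\in(0,\frac12]$, Algorithm \ref{alg} stops after at most
\[
C\sqrt N\,\log(N/\epsilon)
\]
Newton steps and returns a density matrix $\gamma$ with $E(\gamma)\le E^*+\epsilon$. In every Newton step at most $CN$ orbitals are occupied.
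\end{theorem}

\begin{proof}
Let $\varepsilon_n=\|W_n-W_{\tau_n}^*\|_{\tau_n}$. For small $\delta$, Lemma \ref{lem-init} gives $\varepsilon_0\le\frac34r_0$. If $\varepsilon_n\le\frac34r_0$, then $\|W_n-W_{\tau_{n+1}}^*\|_{\tau_{n+1}}\le r_0$ by Lemma \ref{lem-path}, and $\varepsilon_{n+1}\le\frac34r_0$ by Lemma \ref{lem-newton}. Thus every step is taken at an admissible point, where Proposition \ref{prop} bounds the number of occupied orbitals. The value $\tau_{\max}$ is reached after at most $C\sqrt N\log(N/\epsilon)$ steps. From then on $\varepsilon_{n+1}\le\frac34\varepsilon_n$.

Let $\tau=\tau_{\max}$, so that $\kappa=1$ and $T=\delta\epsilon/N$. By \eqref{control} and Lemma \ref{lem-fermi}, the shift in step 3 satisfies $|\mu|\le C\varepsilon_n$. By \eqref{upper}, $\|1\|_\tau\le C\sqrt N/T$. Hence $W=W_n-\mu$ satisfies
\[
r:=\|W-W_\tau^*\|_\tau\le C\sqrt N\,\varepsilon_n/T .
\]
Suppose that $r\le r_0$. Then Lemma \ref{lem-f}(i), (ii) and Proposition \ref{prop} give $\tr(H\gamma)+\tr H_-\le CNT$, which is at most $\epsilon/2$ for small $\delta$.

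For $v$ with mean zero, \eqref{upper} and \eqref{sob} give $\|v\|_\tau\le C\sqrt NT^{-1}\|\nabla v\|$. So by \eqref{grad} and \eqref{stable},
\[
\frac1{4\pi}\Big|\int_\Omega\nabla(W-\phi_\gamma)\cdot\nabla v\Big|=T|F_\tau'(W)[v]|\le CTr\|v\|_\tau\le C\sqrt N\,r\|\nabla v\| .
\]
Consequently $\mathcal E(W,\gamma)\le\epsilon/2+CNr^2$. After $C\log(N/\epsilon)$ further steps, both $r\le r_0$ and $CNr^2\le\epsilon/2$ hold, so the algorithm stops. The error bound is \eqref{cert}.
\end{proof}

\begin{remark}
The minimizer $\gamma^*$ of \eqref{energy} need not be unique or a projector. Expanding $E$ at $\gamma^*$ gives $\|\nabla(\phi_\gamma-\phi_{\gamma^*})\|^2\le8\pi(E(\gamma)-E^*)$. Hence the theorem also controls the error of the density in the Coulomb norm.
\end{remark}

\section{Implementation issues}\label{sec-impl}
\subsection{Search direction solver}
As $T\to0$, the Newton equation of a metal can become arbitrarily ill-conditioned. The singular terms involve only the lowest $O(N)$ orbitals, and we include them in the preconditioner
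\[
\mathcal P[v,v]=\frac{\|\nabla v\|^2}{4\pi\kappa T}+\sum_{\lambda_i,\lambda_j<2}\omega_{ij}|v_{ij}|^2 .
\]
This form is diagonal in the Fourier basis up to a term of rank $O(N^2)$. It can therefore be inverted by the Woodbury formula.

\begin{lemma}\label{lem-prec}
At an admissible point, $\mathcal P\le F_\tau''(W)\le CN^{2/3}\mathcal P$. In particular, the conjugate gradient method preconditioned by $\mathcal P$ achieves \eqref{inexact} in $O(N^{1/3})$ iterations.
\end{lemma}

\begin{proof}
Up to symmetry, the nonzero terms of \eqref{q} that $\mathcal P$ omits have $\lambda_i<1$ and $\lambda_j\ge2$. For these terms $v_{ij}=(v-\bar v)_{ij}$ and
\[
\omega_{ij}=\frac{f_T(\lambda_i)}{T(\lambda_j-\lambda_i)}\le\frac{C}{T(\lambda_i+\Lambda)(\lambda_j+\Lambda)} .
\]
By \eqref{sob} and the Poincar\'e inequality, their sum is at most $CT^{-1}[v-\bar v]_2^2\le C\ell^2T^{-1}\|\nabla v\|^2$. Finally, $\ell^2\le CN^{2/3}$.
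\end{proof}

\subsection{Total cost}
We now account for the eigenvalue problems as well. We count arithmetic operations and square roots in exact arithmetic.

\begin{theorem}\label{thm-cost}
Let Assumption \ref{ass} hold, $K\ge K_0$ and $\epsilon\in(0,\frac12]$. Suppose that the Fourier coefficients of $m$ are given and that $V$ can be applied to a vector in $O(NN_g\log N_g)$ operations. Then a density matrix $\gamma$ of rank $O(N)$ with $E(\gamma)\le E^*+\epsilon$ can be computed deterministically, in factored form, in
\[
O\big(N^{p}N_g\log^4(N_g/\epsilon)\big)
\]
operations. Here $p$ is an absolute constant.
\end{theorem}

\begin{proof}
Put $J=\log(N_g/\epsilon)$. We call an error \emph{negligible} if it is at most $e^{-aJ}$, where the constant $a$ can be made as large as we wish at the price of a constant factor in the cost. The quantities $N$, $K$, $1/T$ and $1/\kappa$ below are polynomially bounded in $e^J$, so they do not affect this notion. Let $\|W-W_\tau^*\|_\tau\le r_0$.

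\emph{Step 1: linear systems.} By \eqref{screen}, $\|\nabla W\|\le C\sqrt N$. Inequality \eqref{rhoW} holds for every $W$, and together with \eqref{upper} it gives $\bar W\le CN^{1/3}$. Hence
\[
\tfrac18\LL\le H+\Lambda\le C\sqrt N\,\LL .
\]
Run a fixed number $O(\sqrt NJ)$ of Richardson iterations for $H+\Lambda$, started at zero and preconditioned by $\LL$. This applies a positive Hermitian operator $(H_1+\Lambda)^{-1}$, where $H_1-H$ is negligible.

\emph{Step 2: low-lying orbitals.} Let $P$ and $P'$ be the spectral projectors of $H_1$ below $2$ and below $\Lambda+4$. Unit vectors in $\Ran P'$ have kinetic energy at most $C$. For a large constant $K_1$, their projections onto the span $\mathcal V_1$ of the plane waves with $|k|\le\min(K,K_1)$ therefore have norm at least $\frac12$. By duality, $P':\mathcal V_1\to\Ran P'$ has a right inverse of norm at most $2$.

Given a unit vector $u\in\Ran P$, use this right inverse to choose $x\in\mathcal V_1$ with $P'x=(H_1+\Lambda)^ju$. Then
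\[
\|(H_1+\Lambda)^{-j}x-u\|\le(2\Lambda+4)^{-j}\|x\|\le2^{1-j}.
\]
We compute $\mathcal Y=(H_1+\Lambda)^{-j}\mathcal V_1$ with $j=O(J)$. This space has dimension $O(N)$, and it contains the image of $\Ran P$ under a unitary operator negligibly close to the identity. Conjugating $H_1$ by that operator gives an $H_2$, negligibly close to $H$, whose spectral subspace below $2$ lies in $\mathcal Y$.

\emph{Step 3: gradient and approximate Hessian.} The operator $H_2$ and its compression to $\mathcal Y$ have the same eigenpairs below $2$, so $f_T$ takes the same value on both. By the proof of Lemma \ref{lem-prec}, their forms \eqref{q} differ by at most $CN^{2/3}T^{-1}\|\nabla v\|^2$. By Lemma \ref{lem-f}(iii), $f_T(H)$ and $q_H$ are Lipschitz in $H$ with constants polynomial in $N_g/T$. By \eqref{control}, the operator norm of $v$ on $\mathcal V$ is at most $C(1+K^2)\|v\|_\tau$.

It follows that, on replacing $H$ by its compression to $\mathcal Y$, we obtain $f_T(H)$ and $F_\tau'(W)$ with negligible errors. Using also \eqref{stable}, we obtain in the same way a form $\mathcal Q$ with
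\[
\Gamma^{-1}\mathcal Q\le F_\tau''(W')\le\Gamma\mathcal Q\quad\text{whenever }\|W'-W_\tau^*\|_\tau\le r_0,\qquad\Gamma=CN^{2/3}.
\]
We diagonalize the compression by Jacobi's method and solve \eqref{foc} by bisection, both up to negligible errors. The form $\mathcal Q$ is inverted like $\mathcal P$. With the fast Fourier transform, Steps 1--3 cost $O(N^{p}N_gJ^3)$ operations for some $p$.

\emph{Step 4: iteration.} We replace each Newton step by several steps
\[
W\leftarrow W-\Gamma^{-1}\mathcal Q^{-1}F_\tau'(W)
\]
with $\mathcal Q$ frozen. The gradient is an average of Hessians applied to $W-W_\tau^*$. So each step multiplies the $\mathcal Q$-norm of the error by at most $1-\Gamma^{-2}$, up to a negligible term. If the initial error is at most $r_0/(2\Gamma)$ in $\|\cdot\|_\tau$, the iterates stay in the ball of radius $r_0$. After $O(\Gamma^2\log\Gamma)$ steps the error is at most $r_0/(4\Gamma)$.

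By Lemmas \ref{lem-path} and \ref{lem-init}, this procedure follows the path if we take $\delta=c\Gamma^{-2}$. At $\tau=\tau_{\max}$ we continue until the error is negligible. In total we use $O(N^{p}J)$ gradients, after enlarging $p$.

The computed $\gamma$ satisfies $0\le\gamma\le1$ and is negligibly close to $f_T(H_\tau(W_\tau^*))$. By \eqref{cert} and Lemma \ref{lem-f}(ii), the latter has energy at most $E^*+CNT\le E^*+\epsilon/2$. To restore the trace, we form a convex combination with negligible weight on either $0$ or a projector onto $2N$ plane waves. This changes the energy negligibly.
\end{proof}

\subsection{Exchange-correlation}
Consider the Kohn--Sham energy $E_{\rm KS}(\gamma)=E(\gamma)+\int_\Omega e_{\rm xc}(\rho_\gamma)$. We assume that $e_{\rm xc}$ is concave, that $e_{\rm xc}(0)=0$, and that $v_{\rm xc}=e_{\rm xc}'$ satisfies
\[
|v_{\rm xc}|\le A,\qquad|v_{\rm xc}(a)-v_{\rm xc}(b)|\le A|a-b|^{1/3}.
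\]
Dirac exchange, continued linearly above any fixed density, is an example. By convexity of $E$, the Kohn--Sham equations with aufbau occupations say exactly that $\gamma$ minimizes $E(\gamma)+\int_\Omega v\rho_\gamma$ for $v=v_{\rm xc}(\rho_\gamma)$. We apply the standard concave-convex iteration.

\begin{corollary}\label{cor-xc}
Let Assumption \ref{ass} hold, and let $K$ exceed a constant depending only on $A$. Within $C\epsilon^{-1}\sqrt N\log(N/\epsilon)$ Newton steps one finds a potential $v$ and a density matrix $\gamma$ such that $\gamma$ minimizes $E(\gamma)+\int_\Omega v\rho_\gamma$ up to an error $\epsilon$, and
\[
\frac1{|\Omega|}\int_\Omega|v_{\rm xc}(\rho_\gamma)-v|^4\le C\epsilon .
\]
\end{corollary}

\begin{proof}
Let $\gamma_0$ be the output of Algorithm \ref{alg}. Given $\gamma_j$ with density $\rho_j$, let $\gamma_{j+1}$ be the output with $V$ replaced by $V+v_j$, where $v_j=v_{\rm xc}(\rho_j)$. Assumption \ref{ass} then holds with $2A$. Put
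\[
B_j=\int_\Omega\big(e_{\rm xc}(\rho_j)+v_j(\rho_{j+1}-\rho_j)-e_{\rm xc}(\rho_{j+1})\big)\ge0 .
\]
Theorem \ref{thm-main} gives $E_{\rm KS}(\gamma_{j+1})+B_j\le E_{\rm KS}(\gamma_j)+\epsilon$, and also $E_{\rm KS}(\gamma_0)-\min E_{\rm KS}\le2AN+\epsilon$. Hence $B_j\le CN\epsilon$ for some $j<\lceil1/\epsilon\rceil$.

The integrand of $B_j$ equals $\int_{\rho_j}^{\rho_{j+1}}(v_j-v_{\rm xc}(t))\,dt$. Put $d=|v_{j+1}-v_j|$. The function $v_j-v_{\rm xc}(t)$ keeps one sign on this interval, and its modulus is at least $d/2$ within distance $(d/2A)^3$ of $\rho_{j+1}$. So the integrand is at least $d^4/(16A^3)$, and we take $v=v_j$, $\gamma=\gamma_{j+1}$.
\end{proof}

\section{Concluding remarks}\label{sec-end}
For the reduced Hartree--Fock model, we have shown that a Newton method with unit steps and a fixed forcing term reaches the zero-temperature ground state in $O(\sqrt N\log(N/\epsilon))$ steps, uniformly in the gap and the basis. We have also given a preconditioner for its Newton equation and a variant whose total cost is nearly linear in the basis size.

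These results are theoretical. We report no computations, and we have not optimized $\delta$, $K_0$ or the exponent $p$. We do not know whether the factor $\sqrt N$ is necessary. With exchange-correlation, we claim neither a logarithmic bound nor global minimality.

\appendix
\section{Proof of the third derivative estimate}\label{app}
We write $h^{[1]}$ and $h^{[2]}$ for the divided differences of a function $h$. The Fourier representation below is the usual tool for multiple operator integrals \cite{Pel}.

\begin{lemma}\label{lem-beta}
Let $S>0$, $\mathcal B(S)=\tr\beta(S)$ and $b=\mathcal B''(S)[X,X]$. Then, with an absolute constant $C$,
\[
|\mathcal B'''(S)[X,X,X]|\le C\big(b^{1/2}+\|(S+1)^{-1/2}X(S+1)^{-1/2}\|_6\big)^3 .
\]
\end{lemma}

\begin{proof}
Let $s_i$ be the eigenvalues of $S$. Put $t_i=1/s_i$, $w_i=(1-s_i)_+^9$ and $Y=S^{-1/2}XS^{-1/2}$. For $s_i<s_j$ we have
\[
-s_is_jg^{[1]}(s_i,s_j)=\frac{w_is_j-w_js_i}{s_j-s_i}\ge w_i\ge w_j .
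\]
Hence $b\ge\sum_{i,j}w_i|Y_{ij}|^2$. For $0<r\le1$, let $P_r=1_{[1+r,\infty)}(S^{-1})$. On its range $1-s_i\ge r/2$, so
\begin{equation}\label{PY}
\|P_rY\|_2\le(2/r)^{9/2}b^{1/2}.
\end{equation}

Let $G(t)=tg(1/t)=t^2(1-1/t)_+^9$ for $t>0$. The Lagrange form of divided differences shows that $s_is_js_k\,g^{[2]}(s_i,s_j,s_k)=G^{[2]}(t_i,t_j,t_k)$. Therefore
\begin{equation}\label{triple}
\mathcal B'''(S)[X,X,X]=-2\sum_{i,j,k}G^{[2]}(t_i,t_j,t_k)Y_{ij}Y_{jk}Y_{ki}.
\end{equation}

Use a smooth dyadic partition of unity in $t-1$ to write $G=\sum_rG_r$, where $r=1,\frac12,\frac14,\dots$. Here $G_1$ is supported in $[2,\infty)$, and $G_r$ is supported in $[1+r,1+4r]$ for $r<1$. On $t>0$ we can write
\[
G_r''(t)=\int e^{i\xi t}\,d\sigma_r(\xi),\qquad|\sigma_r|(\mathbb R)\le Cr^7 .
\]
For $r<1$, this follows from $|G_r''|\le Cr^7$, $|G_r'''|\le Cr^6$ and the inequality $\|\hat h\|_{L^1}\le C\|h\|_{L^2}^{1/2}\|h'\|_{L^2}^{1/2}$. For $r=1$, it holds because $G_1''(|t|)-2$ belongs to $H^1(\mathbb R)$.

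By the Hermite--Genocchi formula, $G_r^{[2]}$ is the integral of $G_r''(a_1t_i+a_2t_j+a_3t_k)$ over the standard simplex. For any matrices $Y_1,Y_2,Y_3$, the sum
\[
\sum_{i,j,k}G_r^{[2]}(t_i,t_j,t_k)(Y_1)_{ij}(Y_2)_{jk}(Y_3)_{ki}
\]
is thus an integral, against a measure of total variation at most $Cr^7$, of traces $\tr(O_1Y_1O_2Y_2O_3Y_3)$ with unitary $O_1,O_2,O_3$.

Moreover, $G_r^{[2]}$ vanishes unless one of its arguments is at least $1+r$. Split the sum according to the first such argument. In each of the three parts, two of the factors $Y$ are adjacent to $P_r$. H\"older's inequality, interpolation and \eqref{PY} bound the contribution of $G_r$ to \eqref{triple} by
\[
Cr^7\|P_rY\|_{12/5}^2\|Y\|_6\le Cr^7\|P_rY\|_2^{3/2}\|Y\|_6^{3/2}\le Cr^{1/4}b^{3/4}\|Y\|_6^{3/2}.
\]
This is summable over $r$. Finally, $S>\frac12$ on the range of $1-P_1$, so
\[
\|Y\|_6\le2\|P_1Y\|_2+3\|(S+1)^{-1/2}X(S+1)^{-1/2}\|_6 ,
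\]
and \eqref{PY} completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{third}]
Let $Z=z(H)$ and $S=H+Z-T$, with $z$ as in \eqref{foc}. Then $Z$ is the critical point, and hence the minimizer, of the strictly convex function
\[
Z\mapsto\tr\big(Z/T-1-\log(Z/T)\big)+\mathcal B(H+Z-T).
\]
The minimum value is $\Psi_T(H)$. Let $\dot Z$ be the derivative of $z(H)$ in the direction $X$, and put $\dot S=X+\dot Z$ and $M=Z^{-1/2}\dot ZZ^{-1/2}$. We differentiate the minimum value. The terms containing $\ddot Z$ vanish by the optimality condition and its derivative, and we get
\begin{align*}
q_H(X)&=\|M\|_2^2+\mathcal B''(S)[\dot S,\dot S],\\
\Psi_T'''(H)[X,X,X]&=-2\tr M^3+\mathcal B'''(S)[\dot S,\dot S,\dot S].
\end{align*}
Since $H\ge-\Lambda$, we have $Z\le\Lambda+2$, and thus $\|\dot Z\|_6\le(\Lambda+2)q_H(X)^{1/2}$. Since $S\ge H$ and $S>0$, we also have $\LL\le8\Lambda(S+1)$. Therefore
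\[
\|(S+1)^{-1/2}\dot S(S+1)^{-1/2}\|_6\le8\Lambda[X]_6+(\Lambda+2)q_H(X)^{1/2}.
\]
Lemma \ref{lem-beta} and $|\tr M^3|\le\|M\|_2^3$ now give $|\Psi_T'''(H)[X,X,X]|\le C|X|_H^3$. Polarization of this symmetric trilinear form yields \eqref{third}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{APS} R. Altmann, D. Peterseim, and T. Stykel, \emph{Riemannian Newton methods for energy minimization problems of Kohn--Sham type}, arXiv:2307.13820.
\bibitem{AK} J. Auer and E. Krotscheck, \emph{A rapidly converging algorithm for solving the Kohn--Sham and related equations in electronic structure theory}, arXiv:cond-mat/9811178.
\bibitem{Bha} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{CL} Y. Cai and M. Lindsey, \emph{Toward optimal-scaling DFT: stochastic Hartree theory in the thermodynamic and complete basis set limits at arbitrary temperature}, arXiv:2504.15816.
\bibitem{Can} E. Canc\`es, \emph{Self-consistent field algorithms for Kohn--Sham models with fractional occupation numbers}, J. Chem. Phys., 114 (2001), pp. 10616--10622.
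\bibitem{CKL} E. Canc\`es, G. Kemlin, and A. Levitt, \emph{Convergence analysis of direct minimization and self-consistent iterations}, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 243--274.
\bibitem{CKST} E. Canc\`es, K. N. Kudin, G. E. Scuseria, and G. Turinici, \emph{Quadratically convergent algorithm for fractional occupation numbers in density functional theory}, J. Chem. Phys., 118 (2003), pp. 5364--5368.
\bibitem{CLL} I. Catto, C. Le Bris, and P.-L. Lions, \emph{The Mathematical Theory of Thermodynamic Limits: Thomas--Fermi Type Models}, Oxford University Press, 1998.
\bibitem{DZZ} X. Dai, L. Zhang, and A. Zhou, \emph{Practical Newton methods for electronic structure calculations}, arXiv:2001.09285.
\bibitem{DG} L. Ding and B. Grimmer, \emph{Revisiting spectral bundle methods: primal-dual (sub)linear convergence rates}, SIAM J. Optim., 33 (2023), pp. 1305--1332.
\bibitem{Lev} A. Levitt, \emph{Screening in the finite-temperature reduced Hartree--Fock model}, Arch. Ration. Mech. Anal., 238 (2020), pp. 901--927.
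\bibitem{LWWUY} X. Liu, Z. Wen, X. Wang, M. Ulbrich, and Y. Yuan, \emph{On the analysis of the discretized Kohn--Sham density functional theory}, SIAM J. Numer. Anal., 53 (2015), pp. 1758--1785.
\bibitem{NN} Y. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.
\bibitem{Pel} V. V. Peller, \emph{Multiple operator integrals and higher operator derivatives}, J. Funct. Anal., 233 (2006), pp. 515--544.
\bibitem{Sim} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., AMS, 2005.
\bibitem{ZBJ} Z. Zhao, Z.-J. Bai, and X.-Q. Jin, \emph{A Riemannian Newton algorithm for nonlinear eigenvalue problems}, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 752--774.
\end{thebibliography}

\end{document}
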